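# The Optimal Certified Radius of Randomized Smoothing for Graph Classification against Topology Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing protects a graph classifier against edge insertions and deletions, usually by perturbing every vertex pair independently. We determine, up to logarithmic factors, the largest radius that any noise can certify without losing accuracy. Suppose the classes are represented by $n$-vertex prototypes at graph edit distance at least $R$. In the worst case, independent edge noise certifies about $R/n$ edits. We give a scheme that always certifies about $(R/n)^2$: rank the vertices at random, and keep an edge only if the product of the ranks of its ends is small. We prove that no scheme guarantees more, whatever it outputs and wherever the certifier evaluates the base classifier. The main step shows that any two graphs at edit distance $\varepsilon n^2$ can be told apart by reading $O(\varepsilon^{-2}\log^7 n)$ vertex pairs, in a pattern that does not depend on the graphs.

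## I. Introduction

Molecules, programs and social networks are often classified as whole graphs, and a few altered edges can change the predicted label. Randomized smoothing [2] gives a provable defense. It runs a base classifier on noisy copies of the input and converts the margin of the vote into a certified radius. Gao, Hu and Gong [1] applied it to graph classification by flipping each vertex pair independently. Their experiments on eight graph topologies show the central trade-off: more noise allows larger radii but lowers accuracy.

This leaves open whether the trade-off is caused by their noise or by smoothing itself. Tightness of a certificate does not answer the question, since it concerns one fixed noise. We ask: *if the classes are $R$ edits apart, how many edits can the best noise certify while still classifying correctly?*

If vertices had fixed identities, revealing each pair with probability of order $1/R$ would separate two graphs and certify a radius of order $R$. In graph classification, however, the label must be correct under every numbering of the vertices. The noise must therefore preserve enough structure to compare graphs without knowing a correspondence between them.

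Our contributions are as follows, with logarithmic factors suppressed.

- We introduce *rank-product ablation*, a subgraph sampling scheme that certifies radius $(R/n)^2$ on every task of margin $R$.
- We prove that no smoothing scheme guarantees a larger radius, even with adaptive queries to the base classifier at arbitrary points.
- We prove that independent edge noise with the usual sampling certificates guarantees radius $R/n$ and no more.

For example, at margin $n^{3/2}$ the radius rises from $\sqrt n$ to $n$. At a margin of order $n^2$ it rises from $n$ to nearly $n^2$.

Section II reviews earlier work. Section III gives the model, the main theorem and the new scheme. Section IV proves the limits, and Section V concludes.

## II. Related Work

### A. Certified Defenses for Graphs

Certificates for independent discrete noise appear in [3], and for graphs in [1], [4], [5]. Ablation, and the overlap argument that certifies it, are due to Levine and Feizi [6]. Graph defenses also use uniform subsampling [7], hierarchical noise [8] and hash-based partitions [9]. Schuchardt et al. [10] show that certificates for invariant classifiers hold in graph edit distance. These works certify particular schemes. To our knowledge, the best radius compatible with accuracy has not been determined for graphs. For $\ell_p$ attacks, Yang et al. [11] derive limits on smoothing from metric nonembeddability, an idea we also use.

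### B. Comparing Unlabeled Graphs

Fischer and Matsliah [12] describe vertices by their adjacencies to a random core. They show that, for constant $\varepsilon$, testing isomorphism to one known graph takes $\widetilde\Theta(\sqrt n)$ queries. In our problem both alternatives are known, and the dependence on $\varepsilon$ is what matters. Dahan et al. [13] prove that the Weisfeiler–Leman test of dimension $O(\varepsilon^{-1}\log n)$ separates graphs at edit distance $\varepsilon n^2$. That test reads the whole graph.

Our construction uses the signatures of [12], the sampling of a correspondence from Arora, Frieze and Kaplan [14], and greedy matching along nested partitions, as in work on earth mover distance [15]. The new ingredients are the mask and the two-stage replacement argument in Lemma 1.

Our hard instances are parity graphs in the style of [16], [17]. We analyze them with the Fourier argument of Khot and Naor [18] for quotients of the cube by a code. The second-moment calculation in Section IV-B is of the kind used for correlated random graphs [19].

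## III. Optimal Certified Robustness for Graph Classification

### A. Notation and Classification Model

Graphs are simple and have vertex set $V=[n]$, where $n$ is sufficiently large. Put $\Lambda=\ln n$. The symbols $c_0$ and $C$ denote small and large positive absolute constants, which may change between statements.

Let $\|G-H\|_0$ be the number of vertex pairs on which $G$ and $H$ differ. The edit distance $\operatorname{ged}(G,H)$ is its minimum over all renumberings of $H$. We write $\operatorname{TV}$ for total variation distance. We use the Hoeffding and Chernoff bounds, which also hold for sampling without replacement [20].

An *$(m,R)$-task* is a list of at most $m$ graphs, called prototypes, each with a class label. Prototypes with different labels must have edit distance at least $R$.

A *smoothing scheme* $K$ assigns to each graph $G$ a probability measure $K_G$ on an arbitrary measurable space. A *base classifier* $f$ maps this space to the labels of the task. As in [2], [5], it may be random, and $f_c(z)$ is the probability that it returns $c$ at $z$. The smoothed classifier is
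$$g(G)=\arg\max_c\int f_c\,dK_G,$$
and it is undefined in case of a tie.

### B. Attack and Certification Model

As in [1], the attacker inserts and deletes edges. A certificate $(c,r)$ at $G$ is *valid* if $g(G')=c$ whenever $\|G-G'\|_0\le r$.

An *$M$-query certifier* knows $K$ and $G$. It evaluates $f$ at most $M$ times, at adaptively chosen points, and then returns a certificate or abstains. For every $f$ and $G$, it may return an invalid certificate with probability at most $1/4$. It *certifies* $(c,r)$ if it returns label $c$ and a radius of at least $r$ with probability at least $3/4$.

A scheme and certifier *attain radius $r$* on a task if, for some $f$, they certify the correct label with radius $r$ at every renumbering of every prototype. Let $r_{\rm opt}$ be the largest integer radius that one scheme and one $M$-query certifier attain on all $(m,R)$-tasks, or zero if there is none. Thus the noise may depend on $n,m,R,M$, while only the base classifier is fitted to the data. Without this separation, the scheme could simply contain the classifier.

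A scheme is *edgewise independent* if there are two laws $W_0,W_1$ such that it independently replaces each non-edge by a sample of $W_0$ and each edge by a sample of $W_1$. This covers the noise of [1], [4], [5], as well as independent ablation. A *sampling certifier*, such as that of [1], learns about $f$ only through the labels of $M$ independent samples of $K_G$. Define $r_{\rm ind}$ like $r_{\rm opt}$, allowing only these schemes and certifiers.

**Theorem 1.** *For $m\ge2$, $M\ge50$ and $n\le R\le c_0n^2$,*
$$\left\lfloor\frac{c_0\,(R/n)^2}{\Lambda^7\ln m}\right\rfloor\le r_{\rm opt}\le C\,(R/n)^2\ln M, \tag{1}$$
$$\left\lfloor\frac{c_0R}{n\Lambda+\ln m}\right\rfloor\le r_{\rm ind}\le C\,(R/n+\Lambda)\ln M. \tag{2}$$
*Both upper bounds already hold for tasks with two prototypes.*

We prove the lower bound in (1) next, and the other three bounds in Section IV.

### C. Achieving the Optimal Radius with Rank-Product Ablation

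Fix a power of two $k\le n$. A *ranking* $v=(v_1,\dots,v_n)$ is an ordering of $V$. The *view* $Z(G,v)$ is the graph on the ranks $1,\dots,n$ in which
$$i\text{ and }j\text{ are adjacent}\iff v_iv_j\in E(G)\ \text{ and }\ i\cdot j\le k^2 .$$
Rank-product ablation outputs $T$ views obtained from independent uniform rankings. Its output law depends only on the isomorphism class of $G$.

**Theorem 2.** *Let $m\ge2$ and $Cn\Lambda^3\le R\le n^2$. There are $k$ and $T$, depending only on $n,m,R$, for which this scheme has the following properties.*

*(a) $\operatorname{TV}(K_G,K_{G'})\le1/4$ whenever $\|G-G'\|_0\le c_0(R/n)^2/(\Lambda^7\ln m)$.*

*(b) Every $(m,R)$-task has a base classifier $f$ such that $\int f_c\,dK_G\ge0.99$ whenever $G$ is within edit distance $c_0R/\Lambda^2$ of a prototype with label $c$.*

By (b), the guarantee covers a large cluster of graphs around each prototype.

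*Proof.* We first show that similar views force a small edit distance. Let $\mathcal A=\{1,2,4,\dots,k\}$, and put $b_a=\min(n,k^2/a)\ge k$ for $a\in\mathcal A$. A view retains every entry in the rectangle $[b_a]\times[a]$.

For two views $Z,Z'$, let $e(a,b)$ be the fraction of entries in $[b]\times[a]$ on which their adjacency matrices differ. Define the pseudometric
$$D(Z,Z')=\sum_{a\in\mathcal A}\big(e(a,b_a)+e(a,k)\big).$$

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. To each ordered pair of graphs $(G,H)$ one can assign a set $\mathcal T(G,H)$ of rankings, of probability at least $1-1/n$, so that all $v\in\mathcal T(G,H)$ and $w\in\mathcal T(H,G)$ satisfy*
$$\frac{\operatorname{ged}(G,H)}{n^2}\le C_1\left(\Lambda\,D\big(Z(G,v),Z(H,w)\big)+\frac{\Lambda^3}{k}\right).$$

*Proof of Lemma 1.* Let $A,B$ be the adjacency matrices of $G,H$. For $u\in V^a$, the *signature* of a vertex $y$ is
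$$A(y,u)=(A(y,u_1),\dots,A(y,u_a)).$$
Let $\mu_u$ be its law for uniform $y$. Define $B(y,u')$ and its law $\nu_{u'}$ in the same way. Write $v_{\le a}=(v_1,\dots,v_a)$ and $\theta_a=5\Lambda/a$. Probabilities over an index $i$ refer to the uniform distribution on its range.

*Step 1: typical rankings.* Let $\mathcal T(G,H)$ consist of the rankings $v$ that satisfy the following three conditions for every $a\in\mathcal A$.

**(T1)** If $A(y,v_{\le a})=A(z,v_{\le a})$, then rows $y$ and $z$ of $A$ differ on at most a $\theta_a$ fraction of $V$, and on at most a $\theta_a$ fraction of $\{v_1,\dots,v_k\}$.

**(T2)** For all $u,u'\in V^a$, the set $S=\{y:\mu_u(A(y,u))>\nu_{u'}(A(y,u))\}$ satisfies
$$\Big|\Pr_{i\le b_a}[v_i\in S]-|S|/n\Big|\le 2a\sqrt\Lambda/k.$$
The same holds for the set defined with $<$ in place of $>$.

**(T3)** For $u,u',x,x'\in V^a$, let $S(u,u',x,x')$ be the set of vertices $y$ with the following property: for every $y'$ with $B(y',u')=A(y,u)$, the strings $A(y,x)$ and $B(y',x')$ differ in at least $30\Lambda$ places. Every such set $S$ satisfies
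$$|S|/n\le2\Pr_{i\le k}[v_i\in S]+56a\Lambda/k.$$

We bound the failure probabilities for a fixed $a$. A random $a$-subset misses a set of density greater than $\theta_a$ with probability at most $e^{-a\theta_a}=n^{-5}$. Apply this inside $V$, and then inside $\{v_1,\dots,v_k\}$ after conditioning on that set. A union bound over pairs $\{y,z\}$ shows that (T1) fails with probability at most $n^{-3}$.

The families of sets in (T2) and (T3) do not depend on $v$. Condition (T2) is automatic if $b_a=n$. Otherwise, Hoeffding's bound gives failure probability at most $2n^{2a}\cdot2n^{-8a}$.

A set violating (T3) has density above $56a\Lambda/k$ and receives less than half its expected number of samples. By Chernoff's bound, (T3) fails with probability at most $n^{4a}\cdot n^{-7a}$. The sum of all these bounds over $a\in\mathcal A$ is less than $1/n$.

*Step 2: a bijection.* Fix $v\in\mathcal T(G,H)$ and $w\in\mathcal T(H,G)$. From now on, $e$ and $D$ refer to their two views. Call $(y,y')$ *$a$-mates* if $A(y,v_{\le a})=B(y',w_{\le a})$. For $b\le b_a$,
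$$\Pr_{i\le b}[(v_i,w_i)\text{ are not }a\text{-mates}]\le a\,e(a,b). \tag{3}$$

Consider the set of signatures on which $\mu_{v_{\le a}}$ exceeds $\nu_{w_{\le a}}$. Applying (T2) to its preimage in each graph, and then using (3), gives
$$\operatorname{TV}(\mu_{v_{\le a}},\nu_{w_{\le a}})\le a\,e(a,b_a)+4a\sqrt\Lambda/k .$$

Build a bijection $\pi:V\to V$ greedily. First match $k$-mates for as long as possible, then match the remaining $k/2$-mates, and so on. Match any leftover vertices arbitrarily. Mates at a higher level are also $a$-mates. Hence, after level $a$, each signature class of that level is exhausted in at least one of the two graphs. The unmatched fraction is then exactly the total variation distance above, so for all $a\in\mathcal A$,
$$\Pr_y[(y,\pi y)\text{ are not }a\text{-mates}]\le a\,e(a,b_a)+4a\sqrt\Lambda/k. \tag{4}$$

*Step 3: a replacement inequality.* For probability measures $\omega,\omega'$ on $V\times V$, put
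$$d_\omega(y,y')=\Pr_{(x,x')\sim\omega}[A(x,y)\ne B(x',y')],\qquad \operatorname{cost}(\omega,\omega')=\mathbb E_{(y,y')\sim\omega'}\,d_\omega(y,y').$$
The cost is symmetric in its two arguments, because $A$ and $B$ are symmetric. Identify $\pi$ with the uniform measure on the pairs $(y,\pi y)$. Let $\phi$ be uniform on the pairs $(v_i,w_i)$ with $i\le k$. We claim that, for both $\omega=\phi$ and $\omega=\pi$,
$$\operatorname{cost}(\omega,\pi)\le104\operatorname{cost}(\omega,\phi)+\delta,\qquad \delta=O(\Lambda D+\Lambda^3/k). \tag{5}$$

The difficulty is that $\omega$ depends on the rankings. We handle this by describing $\omega$, at precision $\theta_a$, with only $a$ pairs.

Fix $a$ and draw $(x_1,x'_1),\dots,(x_a,x'_a)$ independently from $\omega$. The number $N(y,y')$ of places where $A(y,x)$ and $B(y',x')$ differ is binomial with mean $a\,d_\omega(y,y')$. If this mean is at most $5\Lambda$, then $\Pr[N\ge30\Lambda]\le2^{-30\Lambda}$. If it is at least $60\Lambda$, then $\Pr[N<30\Lambda]\le n^{-7}$. By a union bound, we can fix $x,x'$ so that all $y,y'$ satisfy
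$$N(y,y')\ge30\Lambda\ \Rightarrow\ d_\omega(y,y')>\theta_a,\qquad N(y,y')<30\Lambda\ \Rightarrow\ d_\omega(y,y')<12\theta_a .$$

Let $S=S(v_{\le a},w_{\le a},x,x')$, and let $(y,y')$ be $a$-mates.

- If $y\in S$, then $d_\omega(y,y')>\theta_a$.
- If $y\notin S$, then some $a$-mate $y''$ of $y$ has $d_\omega(y,y'')<12\theta_a$. The vertices $y'$ and $y''$ have the same signature in $H$. The second marginal of $\omega$ is uniform on $V$ or on $\{w_1,\dots,w_k\}$, so (T1) for $w$ gives $d_\omega(y,y')\le13\theta_a$.

The first case, together with (3) and (T3), gives
$$|S|/n\le2\Pr_{i\le k}[d_\omega(v_i,w_i)>\theta_a]+2a\,e(a,k)+56a\Lambda/k.$$
The second case and (4) now give
$$\Pr_y[d_\omega(y,\pi y)>13\theta_a]\le2\Pr_{i\le k}[d_\omega(v_i,w_i)>\theta_a]+2a\big(e(a,b_a)+e(a,k)+30\Lambda/k\big). \tag{6}$$

The thresholds $\theta_a$ are dyadic and $\theta_1\ge1$. Hence every $X\in[0,1]$ satisfies
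$$X\le13\theta_k+\sum_{a\in\mathcal A}26\theta_a\mathbf 1[X>13\theta_a],\qquad \sum_{a\in\mathcal A}\theta_a\mathbf 1[X>\theta_a]\le2X.$$
Multiply (6) by $26\theta_a$ and sum over $a$. Apply the first inequality to $d_\omega(y,\pi y)$ and the second to $d_\omega(v_i,w_i)$. Since $a\theta_a=5\Lambda$ and $|\mathcal A|=O(\Lambda)$, this proves (5).

*Step 4: replacing both arguments.* We have $\operatorname{cost}(\phi,\phi)=e(k,k)\le D$. Apply (5) with $\omega=\pi$, use symmetry, and apply (5) with $\omega=\phi$:
$$\frac{2\operatorname{ged}(G,H)}{n^2}\le\operatorname{cost}(\pi,\pi)\le104\operatorname{cost}(\phi,\pi)+\delta\le104(104D+\delta)+\delta.$$
This proves the lemma. $\square$

We return to Theorem 2. Let $k$ be the least power of two with $k\ge2C_1\Lambda^3n^2/R$. The assumption on $R$ ensures that $k\le n$. Let $T=\lceil8\ln(100m)\rceil$.

*Proof of (a).* At most $k^2(1+\ln k)$ pairs $i<j$ satisfy $ij\le k^2$. A view therefore reads any fixed vertex pair with probability
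$$q=O(k^2\Lambda/n^2)=O(\Lambda^7n^2/R^2).$$
Using the same rankings for $G$ and $G'$ shows that $\operatorname{TV}(K_G,K_{G'})\le Tq\|G-G'\|_0$, which gives (a).

*Proof of (b).* Let $G,H$ be prototypes with different labels, and put $\Delta=R/(2C_1\Lambda n^2)$. Say that a view $Z$ *votes for $G$ against $H$* if $D(Z,Z(G,v))<\Delta/2$ for some $v\in\mathcal T(G,H)$. By Lemma 1, views of $G$ and $H$ under typical rankings are at distance at least $\Delta$. So no view votes both ways.

Say that $G$ *beats* $H$ if more than half of the $T$ views vote for $G$ against $H$. Let $f$ return the label of a prototype that beats all differently labeled prototypes. Any two such prototypes have the same label. If there is none, $f$ returns an arbitrary label.

Suppose the input $G_0$ has edit distance at most $c_0R/\Lambda^2$ from the prototype $G$. After renumbering, we may assume that $\|G_0-G\|_0\le c_0R/\Lambda^2$. For uniform $v$ and small enough $c_0$,
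$$\mathbb E\,D\big(Z(G_0,v),Z(G,v)\big)\le\frac{2|\mathcal A|\,\|G_0-G\|_0}{\binom n2}\le\frac{\Delta}{16}.$$
Each view thus votes for $G$ against $H$ with probability at least $1-1/8-1/n\ge3/4$. By Hoeffding's bound, $G$ beats all differently labeled prototypes with probability at least $1-me^{-T/8}\ge0.99$. $\blacksquare$

A Monte Carlo test turns Theorem 2 into a certificate.

> **Algorithm 1: Prediction with a certificate**
>
> **Input:** $f$, $G$, $M$, and an integer $L$ such that $\operatorname{TV}(K_G,K_{G'})\le1/4$ whenever $\|G-G'\|_0\le L$.
>
> 1. Evaluate $f$ on $M$ independent samples of $K_G$.
> 2. If some label $c$ occurs at least $0.9M$ times, return $(c,L)$.
> 3. Otherwise, abstain.

The certificate is valid if $c$ has probability greater than $3/4$ at $G$. The labels of probability at most $3/4$ can be merged into at most two groups, each of probability at most $3/4$. By Hoeffding's bound, an invalid certificate therefore has probability at most $2e^{-0.045M}$, which is below $1/4$ for $M\ge50$.

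If a label has probability at least $0.99$, Markov's inequality shows that the algorithm returns it with probability at least $0.9$. This proves the lower bound in (1) for $R\ge Cn\Lambda^3$. For smaller $R$, that bound is zero.

With $R=\varepsilon n^2$, one view reads $O(\varepsilon^{-2}\log^7n)$ pairs. The proof of (b) shows that it distinguishes any two graphs at edit distance at least $\varepsilon n^2$ with probability at least $3/4$. This is the query bound stated in the abstract. For $\varepsilon<C\Lambda^3/n$, that bound allows reading the whole graph.

## IV. Performance Limits

We now compare the scheme with all others. The hard tasks have two labels, $0$ and $1$. We begin with a constraint on every certifier. Put $\eta=1/(16M)$, and let $\wedge$ denote the minimum of two measures.

**Lemma 2.** *Suppose an $M$-query certifier certifies $(c,r)$ at $G$ for a two-label base classifier $f$. Then there is a measure $Q$ of mass at most $8M$ such that*
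$$\int f_c\,d(K_{G'}\wedge Q)\ge\tfrac12+\eta\qquad\text{whenever }\|G-G'\|_0\le r. \tag{7}$$

*Proof.* Let $Q(S)$ be eight times the expected number of queries in $S$ during a run on $f$. Fix $G'$, and let $S$ be the set where the density of $K_{G'}$ exceeds that of $Q$, both taken with respect to $K_{G'}+Q$. Then $Q(S)\le1$, so the run queries $S$ with probability at most $1/8$.

Define a two-label classifier by $f'_c=(1-2\eta)f_c\mathbf 1_{S^{\mathsf c}}$. The runs on $f$ and $f'$ can be coupled to agree except with probability $1/8+2\eta M=1/4$. The run on $f'$ therefore returns $c$ with radius at least $r$ with probability at least $1/2$. Hence $(c,r)$ is valid for $f'$, and
$$(1-2\eta)\int_{S^{\mathsf c}}f_c\,dK_{G'}>\tfrac12.$$
This implies (7). $\square$

Let $\bar K_G$ be the average of $K$ over all renumberings of $G$. Suppose $(c,r)$ is certified at every renumbering of $G$. Since the minimum is concave, (7) then also holds with $\bar K$ in place of $K$, for the average of the corresponding measures $Q$.

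### A. Arbitrary Smoothing Schemes

We use Gallager's theorem on regular low-density codes [21]. There is $\gamma>0$ such that, for every large $N$ divisible by $6$, some $U\in\mathbb F_2^{N\times N/2}$ has three ones in each row and six in each column, and every nonzero $y$ with $y^{\mathsf T}U=0$ has weight at least $\gamma N$.

**Lemma 3.** *For $n\le R\le c_0n^2$, there are such a matrix $U$, an integer $t=O(R/n)$, and graphs $G_x$ on $V$ indexed by $x\in\mathbb F_2^N$, with the following properties.*

*(i) Changing one bit of $x$ changes $8t^2$ pairs of $G_x$.*

*(ii) $G_x$ is isomorphic to $G_{x+Us}$ for every $s\in\mathbb F_2^{N/2}$.*

*(iii) For each $x$, at least three quarters of all $y$ satisfy $\operatorname{ged}(G_x,G_y)\ge R$.*

*Proof.* Let $t=\lceil18000R/n\rceil$, and let $N$ be the largest multiple of $6$ with $6Nt\le n$. For small $c_0$, the integer $N$ is large and $N\ge n/(12t)$.

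We first build a graph $F_x$ on at most $6N$ vertices.

- Each column $i$ of $U$ has a group of two vertices, $(i,0)$ and $(i,1)$.
- Each row $j$, with ones in columns $i_1,i_2,i_3$, has a group of four vertices indexed by $\alpha,\beta\in\mathbb F_2$. Vertex $(j,\alpha,\beta)$ is joined to $(i_1,\alpha)$, $(i_2,\beta)$ and $(i_3,\alpha+\beta+x_j)$.
- There are $\lceil\log_2(3N/2)\rceil$ tag vertices. Each group is assigned a different subset of the tags, and its vertices are joined to that subset.

Changing $x_j$ changes eight pairs. The four neighborhoods in row $j$ encode exactly the assignments of parity $x_j$. So swapping $(i,0)$ with $(i,1)$ whenever $s_i=1$, and permuting each row group, gives $F_x\cong F_{x+Us}$.

Fix $x$. We count the $y$ for which some bijection $\psi:F_y\to F_x$ has at most $N/500$ mismatched pairs. There are $2^{O(\log^2N)}$ choices for the images of the tags. Given these images, define for each group $\Gamma$ the set $\Gamma^*$ of remaining vertices of $F_x$ whose adjacencies to the tag images encode the subset assigned to $\Gamma$. These sets are disjoint.

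Call a vertex of $F_y$ *clean* if it is in no mismatched pair. A clean vertex of $\Gamma$ maps into $\Gamma^*$. Call $\Gamma$ *good* if all its vertices are clean and $\psi(\Gamma)=\Gamma^*$. At most $N/250$ vertices are not clean. Each spoils at most two groups: its own, and the one whose starred set contains its image. Each group is involved in at most six rows. Hence all but at most $0.05N$ rows have a good row group and three good column groups.

Record one bit per column. For a good column $i$, this bit specifies which vertex of its starred set is $\psi(i,0)$. For each of the rows $j$ just counted, $y_j$ can then be read in $F_x$ as the parity encoded by any vertex of the starred set of row $j$. So the tag images and these $N/2$ bits determine a word within distance $0.05N$ of $y$. A Hamming ball of that radius has at most $2^{0.3N}$ points. The number of such $y$ is therefore at most $2^{0.8N+o(N)}\le2^N/4$.

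Obtain $G_x$ by replacing each vertex of $F_x$ with $t$ nonadjacent twins and padding with isolated vertices. Properties (i) and (ii) follow. Padding does not change edit distance [22, Lemma 5].

The blow-up multiplies edit distance by at least $t^2/3$. This is due to Pikhurko [23], and we recall the argument. Let $A,B$ be the adjacency matrices before the blow-up, and let $\|\cdot\|_1$ be the entrywise norm. A bijection of the blow-ups induces a doubly stochastic matrix. By Birkhoff's theorem, there are independent, identically distributed permutation matrices $P_1,P_2,P_3$ with that mean. The bijection has $t^2\,\mathbb E\|A-P_1BP_2^{\mathsf T}\|_1$ mismatched ordered pairs. By the triangle inequality and invariance of the norm under row permutations,
$$\|A-P_1BP_1^{\mathsf T}\|_1\le\|A-P_1BP_2^{\mathsf T}\|_1+\|A-P_3BP_2^{\mathsf T}\|_1+\|A-P_3BP_1^{\mathsf T}\|_1 .$$
Taking expectations proves the claim. Thus three quarters of all $y$ satisfy $\operatorname{ged}(G_x,G_y)\ge t^2N/1500\ge R$. $\square$

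*Proof of the upper bound in (1).* Put $\tau=320^2M^3$ and $\ell=\lceil\gamma^{-1}\ln\tau\rceil$. Suppose a scheme and certifier attain radius $8t^2\ell$ on every $(2,R)$-task. Since $8t^2\ell=O((R/n)^2\ln M)$, it suffices to derive a contradiction.

Obtain $x'$ from $x$ by resampling a uniformly random coordinate $\ell$ times, and put $(\mathcal Pu)(x)=\mathbb E\,u(x')$. By (i), we have $\|G_x-G_{x'}\|_0\le8t^2\ell$.

The Fourier character indexed by $y$ is an eigenfunction of $\mathcal P$ with eigenvalue $(1-|y|/N)^\ell$. A function $u$ that is invariant under all shifts $Us$ involves only characters with $y^{\mathsf T}U=0$. For such a function, with norms taken under uniform $x$,
$$\|\mathcal Pu-\mathbb Eu\|_2\le\|u\|_2/\tau. \tag{8}$$

Let $\mu=\mathbb E_x\bar K_{G_x}$ and $u_x=d\bar K_{G_x}/d\mu$, so that $\mathbb E_xu_x(z)=1$. Split this density into
$$l_x=\min(u_x,\tau),\qquad h_x=u_x-l_x,$$
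and put $\bar l=\mathbb E_xl_x\le1$. For each output $z$, both parts are shift-invariant functions of $x$, by (ii). Define
$$\operatorname{err}(x)=\int|(\mathcal Pl)(x)-\bar l\,|\,d\mu+\left(8M\int(\mathcal P\sqrt h)(x)^2\,d\mu\right)^{1/2}.$$
This quantity depends on neither the task nor the base classifier.

For each $z$, we have $\mathbb E_xl_x^2\le\tau$ and
$$(\mathbb E_x\sqrt{h_x})^2\le\Pr_x[u_x>\tau]\cdot\mathbb E_xh_x\le1/\tau.$$
Applying (8) to $l$ and to $\sqrt h$ therefore gives
$$\mathbb E_x\operatorname{err}(x)\le\tau^{-1/2}+\sqrt{8M(\tau^{-1}+\tau^{-2})}\le5\sqrt{M/\tau}=\eta/4.$$
At least half of all $x$ thus have $\operatorname{err}(x)\le\eta/2$. By (iii), two of them, $x^{(0)}$ and $x^{(1)}$, give graphs at edit distance at least $R$. Assign them the labels $0$ and $1$, and let $f$ be the base classifier for this task.

Take $x=x^{(c)}$, and let $Q$ be the measure in the averaged form of (7). Let $\rho$ be the density of its absolutely continuous part with respect to $\mu$. Then
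$$\min(u_{x'},\rho)\le l_{x'}+\sqrt{h_{x'}\rho}.$$
Averaging (7) over $x'$ and applying Cauchy–Schwarz gives
$$\tfrac12+\eta\le\int f_c\,\bar l\,d\mu+\operatorname{err}(x^{(c)}).$$
Adding these inequalities for $c=0$ and $c=1$ gives $1+2\eta\le1+\eta$, a contradiction. $\blacksquare$

### B. Independent Edge Noise

*Proof of the lower bound in (2).* Put $\sigma^2=2\ln(100\,m\,n!)/R$. We may assume that $\sigma\le1/4$, since otherwise the bound is zero. Use the noise of [1], flipping each pair with probability $(1-\sigma)/2$.

Let $f$ return the label of the nearest renumbered prototype. A fixed graph at Hamming distance at least $R$ from the input is as near to the noisy output as the input is with probability at most $(1-\sigma^2)^{R/2}$. So $f$ errs with probability at most $m\,n!\,(1-\sigma^2)^{R/2}\le0.01$.

Inputs at distance $L$ have output laws with Hellinger affinity $(1-\sigma^2)^{L/2}$, and hence total variation distance at most $\sigma\sqrt L$. Algorithm 1 applies with $L=\lfloor1/(16\sigma^2)\rfloor$. $\blacksquare$

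*Proof of the upper bound in (2).* Write $W_1=(1+\xi)W$ and $W_0=(1-\xi)W$, where $W=(W_0+W_1)/2$. Then $\int\xi\,dW=0$. Put $\kappa=\int\xi^2\,dW$. The affinity of the two laws satisfies
$$\int\sqrt{dW_0\,dW_1}=\int\sqrt{1-\xi^2}\,dW\le1-\kappa/2. \tag{9}$$
Let $s=\lceil8R/n+64\Lambda\rceil\le n/2$. Suppose radius $r\ge1$ is attained on every $(2,R)$-task. Then $r<\binom n2$, because two prototypes have valid certificates with different labels. We show that $r=O(s\ln M)$.

*Case 1: $\kappa\ge1/(100s)$.* Fix a prototype $G$ and $r$ vertex pairs. Obtain $G'$ by resampling these pairs uniformly. By (9), the output laws of two independent choices of $G'$ have expected affinity at most $(1-\kappa/4)^r$. Lemma 2 and Cauchy–Schwarz give
$$\tfrac12\le\mathbb E_{G'}\int\sqrt{dK_{G'}\,dQ}\le\sqrt{8M(1-\kappa/4)^r}.$$
Hence $r\le400s\ln(32M)$.

*Case 2: $\kappa<1/(100s)$.* We construct two distant graphs that the noise nearly confuses. Put $n'=n-s$, and let $X$ be uniform in $\{\pm1\}^{n'\times s}$. Obtain $Y$ by permuting each column of $X$ independently and uniformly. Then $Y$ is also uniform. Let $G_X,G_Y$ be the bipartite graphs whose edges are the $+1$ entries.

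Given $X$, the matrix $Y$ is uniform among those with the same column sums, and there are at most $n^s$ possible vectors of column sums. Summing over these vectors and using $R\le n's/4$,
$$\Pr[\operatorname{ged}(G_X,G_Y)<R]\le n^s\,n!\;2^{-n's}\sum_{j\le R}\binom{n's}{j}\le n^{2n}e^{-n's/8}<\tfrac14 .$$

Now permute the $n'$ rows uniformly and apply the noise. Pairs outside the rectangle have the same law for both graphs and can be ignored. On the rectangle, the output density with respect to the product of copies of $W$ is
$$L_X=\sum_S a_X(S)\prod_{e\in S}\xi(z_e).$$
Here $S$ ranges over sets of entries, and $a_X(S)$ is the average of $\prod_{e\in S'}X_e$ over the sets $S'$ in the orbit of $S$ under row permutations.

The products in this expansion are orthogonal, with squared norms $\kappa^{|S|}$. Equal column sums give $a_X(S)=a_Y(S)$ for $|S|\le1$. The expectation $\mathbb E\,a_X(S)^2$ is the reciprocal of the size of the orbit of $S$. There are at most $(2s)^j$ orbits of $j$-element sets, since an orbit is specified by listing $j$ column indices and marking the breaks between rows. Therefore
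$$\mathbb E\|L_X-L_Y\|_2^2\le4\sum_{j\ge2}(2s\kappa)^j\le25s^2\kappa^2.$$

Total variation distance is at most half of this $L_2$ distance, and a further random renumbering cannot increase it. By Markov's inequality, we can fix $X,Y$ with
$$\operatorname{ged}(G_X,G_Y)\ge R,\qquad\operatorname{TV}(\bar K_{G_X},\bar K_{G_Y})\le5s\kappa.$$
On this task, some renumbered prototype $G$ receives its correct label $c$ with probability $p\le\frac12+\frac52s\kappa<\frac34$. Validity of its certificate gives $p>1/2$, so $\kappa>0$.

Choose $G'$ with $\|G-G'\|_0=r$. By (9), some event $E$ satisfies
$$K_G(E)-K_{G'}(E)\ge1-(1-\kappa/2)^r\ge\min(1/2,\,r\kappa/4).$$
Define a classifier by
$$f'_c=p+(1-p)\big(\mathbf 1_E-K_G(E)\big)\in[0,1].$$
It has the same label distribution at $G$ as $f$, so a sampling certifier behaves identically on the two. Thus $(c,r)$ is valid for $f'$, which gives
$$p-(1-p)\min(1/2,\,r\kappa/4)>1/2.$$
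It follows that $\min(1/2,\,r\kappa/4)<4(p-\frac12)\le10s\kappa<1/10$, and hence $r<40s$. This completes the proof of Theorem 1. $\blacksquare$

## V. Conclusion

For graph classification with edit-distance margin $R$, the best radius that task-independent smoothing can guarantee is $(R/n)^2$. This holds up to factors polylogarithmic in the numbers of vertices, prototypes and queries. Independent edge noise with sampling certificates guarantees only the square root of this value. Rank-product ablation closes the gap.

The results are asymptotic and concern the worst task, and we report no experiments. Sampling and certification are efficient and are sound for any base classifier, including a graph neural network that receives the ranks as node features. The base classifier in our accuracy proof, however, uses exhaustive search. It remains open whether efficiently trained models can reach the same radius, and what the exact logarithmic factors are.
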